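# WHEN CAN ONLINE PRICE ROUTING BE PARALLELIZED? A WORST-CASE DICHOTOMY FOR EXACT EXPERT ROUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic online linear programming (SOLP) balances a mixture-of-experts layer by updating dual prices along the token sequence. This makes routing a sequential recurrence, even during prefill, when every score is already available. We determine when that recurrence can be evaluated exactly in parallel. We treat one layer with $E$ experts and $H$ tokens, worst-case scores, constant step sizes and load targets, and unprojected updates.

Suppose that prices are updated after every token, and that either the budget price is frozen or the per-token guardrails differ by at most one. Then all assignments can be computed with $O(E^2\log^2(EH))$ parallel scans and $H\cdot\mathrm{poly}(E,\log H)$ work. Every other configuration can run arbitrary Boolean programs, including top-1 routing with an update after every second token. Evaluation is then P-complete, and with only $O(\log H)$ experts a deterministic algorithm needs $\Omega(\sqrt{H/B}/\log H)$ scans with $B$-bit messages. For per-token updates, a small change to the selection rule restores parallel evaluation for all guardrails and keeps the $O(1/\sqrt H)$ guarantees on i.i.d. scores.

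## 1 INTRODUCTION AND CONTRIBUTION

A mixture-of-experts (MoE) router must give each token suitable experts while keeping expert loads even. One approach subtracts a congestion price from each affinity score and adjusts the prices by dual gradient steps (Wang et al., 2024; Han & Zhong, 2025). The SOLP framework (Anonymous, 2027) adds a shared price for compute, so that the number of experts per token can vary between two guardrails. Its inference algorithms, `Sequence-OLP` and `Batch-OLP`, update prices along the sequence. On stationary scores they have error $O(1/\sqrt U)$ after $U$ updates.

Each update, however, waits for the previous one. The rest of a transformer layer processes a prompt in parallel, and avoiding a sequential pass is one reason that Anonymous (2027) uses batch-level updates in training. We ask how much of this sequential cost can be removed *without changing any routing decision*. The answer depends on whether a price can be charged for two contested assignments before it moves. We call this *overshooting*.

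- **Exact parallel evaluation** (Sections 4–5): Without overshooting, $O(E^2\log^2(EH))$ scans reproduce every assignment, for all scores and every constant step size (Theorem 1).
- **Hardness of all other configurations** (Section 5): With overshooting, the router can copy a bit and hence run any Boolean program. This gives P-completeness and an unconditional, nearly tight lower bound for deterministic scans (Theorem 2).
- **Limits of the positive result** (Section 5): Under standard conjectures, the depth in Theorem 1 cannot be made polylogarithmic in $E$ with polynomial work, or constant in $H$ (Proposition 3).
- **A parallelizable rule for wide guardrails** (Sections 4–5): With per-token updates, charging each extra expert its marginal budget price removes overshooting and keeps the SOLP rates on i.i.d. scores (Proposition 4).

These results connect to three lines of work.

**Parallel evaluation of recurrences.** Applying Newton's method to a whole trajectory, with one scan per iteration, is due to Danieli et al. (2023) and Lim et al. (2024). Gonzalez et al. (2025) prove polylogarithmic time for smooth systems with a negative Lyapunov exponent. Price routing is discontinuous and can preserve a perturbation forever, so their result does not apply. Farias et al. (2024) simulate allocation policies exactly with few Picard iterations. They assume that adding capacity to an unexhausted resource does not change a decision, which running prices violate. For congestion-priced MoE routing, Wang et al. (2026) use two parallel passes with estimated states. We know of no earlier exact algorithm for price routing with work $H\cdot\mathrm{poly}(E,\log H)$ and depth $\mathrm{poly}(E,\log H)$.

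**Greedy allocation and fan-out.** Mayr & Subramanian (1992) related greedy matching to comparator circuits, which cannot copy bits. Changing one input of such a circuit changes one output (Cook et al., 2014), and greedy two-choice hashing has the same property (Bender et al., 2026, Fact 3.2). Lemma 8 extends this observation to guardrails and a budget price. Our scan lower bound adapts the pointer-chasing adversary of Nisan & Wigderson (1993).

**The optimization foundation.** We use multiplicative stability of logistic Hessians, as in Bach (2010) and Cohen et al. (2017). Our bound on accumulated error uses an invariant polytope similar to those for the greedy carpool algorithm (Ajtai et al., 1998). The shortfall bound in Proposition 4 follows the standard dual-descent argument (Balseiro et al., 2023).

## 2 PRICE ROUTING AND THE COUNT RECURRENCE

**The router.** We analyze the rule and update in Equations (5)–(6) of Anonymous (2027), with a constant load target. A *configuration* consists of:

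- an update interval $K\ge1$;
- integer guardrails $0\le k_{\min}\le k_{\max}$, with $k_{\max}\ge1$ and width $w=k_{\max}-k_{\min}$;
- a rational target $k$, strictly between the guardrails if $w>0$ and equal to them otherwise;
- a rational ratio $\gamma\ge0$ of the budget step size to the balance step size.

The configuration is fixed, and hidden constants may depend on it. An instance specifies $E>k_{\max}$, a step size $\eta>0$, initial prices $(\lambda^0,\tau^0)$, and scores $c_1,\dots,c_H\in\mathbb R^E$. For complexity statements, these are rationals of $O(\log(EH))$ bits.

Tokens come in *rounds* of $K$, and the tokens of a round see the same prices. Token $t$ forms $s_{t,e}=c_{t,e}-\lambda_e-\tau$ and selects the best

$$k_t=\mathrm{clip}\big(|\{e:s_{t,e}>0\}|,\ k_{\min},\ k_{\max}\big)\tag{1}$$

experts, with ties broken by index. Let $x_t\in\{0,1\}^E$ be this selection. After each round,

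$$\lambda_e\leftarrow\lambda_e+\frac\eta K\sum_{t\in\text{round}}\Big(x_{t,e}-\frac kE\Big),\qquad \tau\leftarrow\tau+\frac{\gamma\eta}K\sum_{t\in\text{round}}(\mathbf 1^\top x_t-k).\tag{2}$$

**Counts.** Suppose that the rounds before token $t$ contain $t'$ tokens. Let $n\in\mathbb Z^E$ count their assignments, and put $N=\mathbf 1^\top n$. Summing (2) gives

$$\frac K\eta s_{t,e}=z_{t,e}-n_e-\gamma N,\qquad z_{t,e}:=\frac K\eta\big(c_{t,e}-\lambda^0_e-\tau^0\big)+t'k\Big(\gamma+\frac1E\Big).\tag{3}$$

Each token can compute $z_t$ by itself. The problem is to find the counts.

## 3 SCANS AND A TAXONOMY OF CONFIGURATIONS

**Scans.** Take $H$ to be a power of two, and place the tokens in order at the leaves of a complete binary tree. Leaf $t$ knows $c_t$, and everything except the scores is public. A *scan of width $B$* is a sweep from the leaves to the root followed by a sweep back, with $B$ bits crossing each edge in each direction. This includes the usual parallel prefix computation (Blelloch, 1990). Algorithms are deterministic, and leaf $t$ must output $x_t$. Our lower bound allows the nodes unlimited memory and computation.

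**Taxonomy.** A configuration is *overshooting* if $K\ge2$, or if $\gamma>0$ and $w\ge2$. In the first case, two tokens can buy one expert at the same price. In the second, one token can buy two extra experts at the same budget price.

Table 1: Exact evaluation of (1)–(2). The rows cover all configurations.

| Configuration | Example | Complexity |
|---|---|---|
| $K=1,\ w=0$ | `Sequence-OLP` with top-$k$ selection | $O(E^2\log^2(EH))$ scans |
| $K=1,\ \gamma=0$ | any guardrails, $\tau$ frozen | $O(E^2\log^2(EH))$ scans |
| $K=1,\ w=1$ | guardrails $[3,4]$, $\tau$ updated | $O(E^2\log^2(EH))$ scans |
| $K=1,\ \gamma>0,\ w\ge2$ | guardrails $[2,8]$, $\tau$ updated | P-complete; $\tilde\Omega(\sqrt{H/B})$ scans |
| $K\ge2$ | `Batch-OLP`, top-1, two sequences | P-complete; $\tilde\Omega(\sqrt{H/B})$ scans |

## 4 THE MARGINAL RULE AND THE PARALLEL ALGORITHM

In this section $K=1$ and $n_t=x_1+\dots+x_t$.

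**The marginal rule.** Rank the experts by $s_{t,e}$ and take the first $k_{\min}$. For $i=1,\dots,w$, also take the expert of rank $k_{\min}+i$ if

$$s_{t,e}>(i-1)\gamma\eta.\tag{4}$$

This agrees with (1) when $w\le1$ or $\gamma=0$. It therefore suffices to parallelize (4).

**Null items.** Add $w$ *null items* to the experts, and give the $i$th null item the score $z_{t,a}=\gamma(i-1)$. We extend each count or error vector $d\in\mathbb R^E$ to all items by setting

$$d_a=-\gamma\,\mathbf 1^\top d\quad\text{for null }a,\qquad \|d\|=\max_{\text{items }a}|d_a|.$$

Let $\mathbf e_a\in\mathbb R^E$ be the unit vector if $a$ is an expert, and zero if $a$ is null. The null items have values $z_{t,a}-n_a=\gamma N,\dots,\gamma(N+w-1)$. Rule (4) therefore selects the experts among the top $k_{\max}$ items by value $z_{t,a}-n_a$, with nulls winning ties. Indeed, the expert of rank $k_{\min}+i$ is among these items exactly when it beats the $i$ lowest nulls.

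**Soft routing.** For a vector $y$ indexed by items, let $p_a(y)=1/(1+e^{\nu-y_a})$, where $\nu$ is chosen so that $\sum_ap_a=k_{\max}$. Put $P(y)=\sum_ap_a(y)\mathbf e_a$. The soft trajectory at temperature $\sigma$ is

$$m^\sigma_0=0,\qquad m^\sigma_t=m^\sigma_{t-1}+P\big(y_t(m^\sigma_{t-1})\big),\qquad y_t(m):=(z_t-m)/\sigma.\tag{5}$$

A *Newton step* replaces a guessed trajectory $g$ by $g'$, where $g'_0=0$ and

$$g'_t=g'_{t-1}+P(y)+DP(y)\big[y_t(g'_{t-1})-y\big],\qquad y=y_t(g_{t-1}).\tag{6}$$

This recurrence is affine in $g'$, so one scan solves it.

**The algorithm.** Set

$$G=2+\gamma,\qquad \sigma_*=Gk_{\max},\qquad \Lambda=\lceil4\ln(4GHE^2)\rceil,\qquad \alpha=\frac1{2000E^2\Lambda}.$$

1. **Cool.** Start from $g=0$ and $\sigma=200EH\sigma_*$. While $\sigma>\sigma_*$, take one Newton step and replace $\sigma$ by $\max\{\sigma_*,(1-\alpha)\sigma\}$.
2. **Round.** Round each $g_t$ to an integer vector $\hat n_t$.
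3. **Repair.** Run each token from its guess $\hat n_{t-1}$, and merge adjacent blocks in a binary tree. At each merge, move the start of the right block to the end of the left block, one assignment at a time. Propagate each such move through the right block with one scan.

## 5 THEORETICAL GUARANTEES

**Why contraction is not needed.** A small error at every token could accumulate to an error of order $H$. Routing prevents this, because a token moves load from one item to another and further errors between those two items meet an opposing price gap. Lemma 5 shows that perturbations of size $\rho$ in the comparisons move the counts by $O(E\rho)$, whatever the horizon. Cooling therefore brings every count within $O(E\log(EH))$ of the truth. Without overshooting, a misplaced assignment never creates a second one, so the remaining errors can be repaired individually.

**Theorem 1 (Exact Parallel Evaluation).** *Let $K=1$ and use the marginal rule (4). On every instance, $x_1,\dots,x_H$ can be computed with $O(E^2\log^2(EH))$ scans of width $O(E^2\log(EH))$. The algorithm has depth $\mathrm{poly}(E,\log H)$ and work $H\cdot\mathrm{poly}(E,\log H)$. In particular, these bounds hold for rule (1) in every configuration that is not overshooting.*

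**Theorem 2 (Hardness of Overshooting).** *Fix an overshooting configuration and use rule (1).*

*(a) For some $E=O(\log H)$, every deterministic algorithm that is correct on all score sequences needs $\Omega(\sqrt{H/B}/\log H)$ scans of width $B$.*

*(b) With $E$ part of the input, deciding whether $x_{t,e}=1$ is P-complete.*

*(c) Suppose that the assignments can be computed with polynomial work and depth $H^{1-\delta}\mathrm{poly}(E)$ for some $\delta\in(0,1)$. Then the $J$-fold iterate of every Boolean circuit of size $s$ can be evaluated with work $\mathrm{poly}(J,s)$ and depth $J^{1-\delta}\mathrm{poly}(s)$.*

*The construction works for any step size and initial prices. Each score is within $O(E\eta)$ of $\lambda^0_e+\tau^0$, and each price stays within $O(E\eta)$ of its initial value.*

Let CC be the class of problems that reduce in logarithmic space to evaluating circuits of comparators $(p,q)\mapsto(p\wedge q,p\vee q)$. It is conjectured that $\mathrm{CC}\not\subseteq\mathrm{NC}$ (Cook et al., 2014).

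**Proposition 3 (Limits in Every Configuration).** *In every configuration, deciding whether $x_{t,e}=1$ under rule (1) is CC-hard. It is $\mathrm{NC}^1$-hard already for $E=k_{\max}+5$.*

Thus depth $\mathrm{polylog}(EH)$ with polynomial work would imply $\mathrm{CC}\subseteq\mathrm{NC}$. Polynomial-size threshold circuits of constant depth, even for top-1 routing over six experts, would imply $\mathrm{TC}^0=\mathrm{NC}^1$.

Finally, let $\mathrm{OPT}_H$ be the best total score in hindsight, subject to the guardrails and a load of $Hk/E$ on each expert.

**Proposition 4 (Rates of the Marginal Rule).** *Let $K=1$, $\gamma>0$ and $\eta=\Theta(H^{-1/2})$, with zero initial prices. If the score vectors are i.i.d. in $[0,1]^E$, then rule (4) satisfies*

$$\frac1H\,\mathbb E\Big[\mathrm{OPT}_H-\sum_tc_t^\top x_t\Big]\le O\Big(\frac1{\sqrt H}\Big),\qquad \Big\|\frac{n_H}H-\frac kE\mathbf 1\Big\|_\infty+\Big|\frac{\mathbf 1^\top n_H}H-k\Big|\le O\Big(\frac E{\sqrt H}\Big).$$

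**Discussion of the guarantees.** The SOLP error bounds add up across the budget and balance constraints, and change by a constant factor between $K=1$ and $K=2$. Parallel complexity behaves very differently. Take $E=\Theta(\log H)$ and scans of suitable polylogarithmic width. Moving from $K=1$ to $K=2$ under top-1 routing raises the number of scans from polylogarithmic to $H^{1/2-o(1)}$. So does unfreezing $\tau$ under guardrails $[2,8]$.

The hard instances are compatible with the usual tuning. With $\lambda^0=0$, $\tau^0=1/2$, $\eta=\Theta(H^{-1/2})$ and $E=o(\sqrt H)$, their scores lie in $[0,1]$. Projection onto a fixed neighborhood of the initial prices is then never active.

Part (a) is tight up to a factor $O(\log^2H)$ for $\log^2H\le B\le H$. To see this, gather blocks of $\ell$ tokens at their subtree roots, pass the counts from block to block, and send the results down. This takes $O(\ell\log^2H/B+H/\ell)$ scans, and one optimizes $\ell$. That scheme is sequential inside its nodes. Part (c) addresses true depth: its conclusion would rule out the iterated sequential functions assumed in constructions of verifiable delay functions (Boneh et al., 2018).

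## 6 CONCLUSION

For the updates (1)–(2), polylogarithmically many narrow scans suffice with logarithmically many experts exactly when the configuration does not overshoot. With per-token updates, rule (4) achieves this for all guardrails.

The upper bound is asymptotic, and we claim no speedup at present context lengths. It does not cover active projections. The lower bounds use designed scores, and their i.i.d. analogue is open. If the target $k/E$ in (2) is replaced by the realized value $\mathbf 1^\top x_t/E$, then (3) holds with $\gamma-1/E$ in place of $\gamma$. We have not classified the case in which that coefficient is negative.

**Reproducibility statement.** Appendices A and B prove Theorem 1 and Proposition 4. Appendix C proves Theorem 2 and Proposition 3. No claim relies on experiments.

## A STABILITY AND COOLING

Sums over $\{a,b\}$ range over unordered pairs of items. There are at most $2E^2$ such pairs.

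**Lemma 5 (Horizon-Free Stability).** *Suppose that $d_0=0$ and*

$$d_t=d+\sum_{\{a,b\}}\omega_{ab}\,(d_b-d_a+u_{ab})(\mathbf e_a-\mathbf e_b)+\xi_t,\qquad d=d_{t-1}.\tag{7}$$

*The coefficients may vary with $t$, subject to $\omega_{ab}\ge0$, $\sum\omega_{ab}\le1/G$ and $|u_{ab}|\le\rho$. Then $\|d_t\|\le2E\rho+G\,\Xi_t$, where $\Xi_t=\sum_{s\le t}\|\xi_s\|_1$.*

*Proof.* Put $\mu=E/(1+\gamma E)$ and $h(j)=j(E+\mu-j)$. Write $d(A)=\sum_{e\in A}d_e$. We prove by induction that

$$|d_t(A)|\le\rho\,h(|A|)+\Xi_t\qquad\text{for all }A\subseteq[E].\tag{8}$$

Adding $\xi_t$ is covered by the increase in $\Xi_t$. The rest of (7) is a convex combination of moves

$$d'=d+\theta(d_b-d_a+u)(\mathbf e_a-\mathbf e_b),\qquad \theta=\textstyle\sum\omega_{ab}\le1/G.$$

It suffices to show that each move preserves (8) with a fixed $\Xi$. By symmetry we only bound $d'(A)$ from above. This sum changes only if exactly one of the two items lies in $A$, so let $a\in A$, $b\notin A$ and $j=|A|$.

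If $b$ is an expert, then

$$d'(A)=(1-2\theta)d(A)+\theta d(A\cup\{b\})+\theta d(A\setminus\{a\})+\theta u.$$

The second difference of $h$ is $-2$, so this is at most $\rho h(j)+\Xi$.

If $b$ is null, then

$$d'(A)=(1-\theta-\theta\gamma)d(A)+\theta d(A\setminus\{a\})-\theta\gamma\,d([E]\setminus A)+\theta u.$$

This is at most $\rho h(j)+\Xi-\theta\rho C$, where

$$C=h(j)-h(j-1)-\gamma\big(h(E-j)-h(j)\big)-1=(E-2j)(1-\gamma\mu)+\mu=\frac{2(E-j)}{1+\gamma E}\ge0.$$

This proves (8). Singletons give $|d_e|\le2E\rho+\Xi$. Since $\gamma\mu\le1$, taking $A=[E]$ gives $\gamma|\mathbf 1^\top d|\le E\rho+\gamma\Xi$. ∎

**Lemma 6 (The Soft Jacobian).** *We have $DP(y)[v]=\sum_{\{a,b\}}W_{ab}(y)(v_a-v_b)(\mathbf e_a-\mathbf e_b)$, with positive weights satisfying*

$$\sum W_{ab}\le \frac{k_{\max}}2,\qquad W_{ab}(y)\le e^{-|y_a-y_b|/2},\qquad \Big|\ln\frac{W_{ab}(y+v)}{W_{ab}(y)}\Big|\le6\max_a|v_a|.$$

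*Proof.* Let $q_a=p_a(1-p_a)$ and $Q=\sum_aq_a\le k_{\max}$. Differentiating $\sum_a p_a=k_{\max}$ gives $D\nu[v]=\sum_aq_av_a/Q$. The formula follows with $W_{ab}=q_aq_b/Q$, and these weights sum to at most $Q/2$.

Next, $W_{ab}\le\min(q_a,q_b)$ and $q_a\le e^{-|y_a-\nu|}$, which gives the second bound.

Finally, $\nu$ is 1-Lipschitz in the maximum norm, and $\ln q_a$ is 1-Lipschitz in $y_a-\nu$. Hence each of $\ln q_a$, $\ln q_b$ and $\ln Q$ changes by at most $2\max_a|v_a|$. ∎

We also need a decomposition of rounding errors. Let $S$ be a set of $k_{\max}$ items, and let numbers $p_a\in(0,1)$ sum to $k_{\max}$. Put $Z=\sum_{a\in S}(1-p_a)=\sum_{b\notin S}p_b$. Then

$$\sum_{a\in S}\mathbf e_a-\sum_ap_a\mathbf e_a=\sum_{a\in S,\,b\notin S}f_{ab}(\mathbf e_a-\mathbf e_b),\qquad f_{ab}=\frac{(1-p_a)p_b}Z.\tag{9}$$

Here $\sum f_{ab}=Z\le k_{\max}$ and $f_{ab}\le\min(1-p_a,p_b)$.

**Lemma 7 (Comparing Trajectories).** *Let $\sigma\ge\sigma_*$. For all $t\le H$:*

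*(a) $\|\partial m^\sigma_t/\partial\sigma\|\le3E\Lambda$.*

*(b) $\|n_t-m^\sigma_t\|\le5E\sigma\Lambda$.*

*(c) If $\max_s\|g_s-m_s^\sigma\|\le r\le\sigma/6$, then the Newton step satisfies $\|g'_t-m^\sigma_t\|\le48Er^2/\sigma$.*

*Proof.* In each case we put the error in the form (7). Note that $\sum W_{ab}/\sigma\le1/G$.

(a) Let $d_t=\partial m^\sigma_t/\partial\sigma$. Differentiating (5) gives (7) with $\omega_{ab}=W_{ab}/\sigma$ and $u_{ab}=y_b-y_a$. Whenever $x=|u_{ab}|>\Lambda$, move the contribution of $u_{ab}$ into $\xi_t$. Since $\sigma\ge2$, its $\ell_1$ norm is at most $xe^{-x/2}\le2e^{-\Lambda/4}$. There are at most $2E^2H$ such terms, so $G\,\Xi_H\le1$. Apply Lemma 5 with $\rho=\Lambda$.

(b) Let $d_t=n_t-m_t^\sigma$, $d=d_{t-1}$ and $y=y_t(m^\sigma_{t-1})$. Let $S$ be the set of items selected by token $t$. Then $d_t-d$ is given by (9) with $p=p(y)$. Selection is by the values $\sigma y_a-d_a$, so

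$$\sigma(y_a-y_b)\ge d_a-d_b\qquad\text{for }a\in S,\ b\notin S.$$

If $d_a-d_b>\sigma\Lambda$, then $f_{ab}\le\sqrt{(1-p_a)p_b}\le e^{-(y_a-y_b)/2}\le e^{-\Lambda/2}$. Move these terms into $\xi_t$, so that again $G\,\Xi_H\le1$.

For the other pairs, set $u_{ab}=2\sigma\Lambda$ and $\omega_{ab}=f_{ab}/(d_b-d_a+2\sigma\Lambda)$. These weights are nonnegative and sum to at most $k_{\max}/(\sigma\Lambda)\le1/G$. Apply Lemma 5 with $\rho=2\sigma\Lambda$.

(c) Let $d_t=g'_t-m^\sigma_t$, $\delta=g_{t-1}-m^\sigma_{t-1}$ and $y=y_t(g_{t-1})$. Let $\bar W_{ab}$ be the average of $W_{ab}$ over the segment from $y$ to $y+\delta/\sigma=y_t(m^\sigma_{t-1})$. Subtracting (5) from (6) gives (7) with $\xi_t=0$ and

$$\omega_{ab}=\frac{W_{ab}(y)}\sigma,\qquad u_{ab}=\Big(1-\frac{\bar W_{ab}}{W_{ab}(y)}\Big)(\delta_a-\delta_b).$$

By Lemma 6, $|u_{ab}|\le2r(e^{6r/\sigma}-1)\le24r^2/\sigma$. Apply Lemma 5. ∎

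## B EXACT REPAIR AND THE UPPER BOUNDS

Let $F_t$ map the counts before token $t$ to the counts after it, under rule (4). It is defined on all of $\mathbb Z^E$. Let $\Phi$ consist of the vectors $0$, $\pm\mathbf e_a$ and $\mathbf e_a-\mathbf e_b$, for experts $a,b$.

**Lemma 8 (One Error Remains One Error).** *If $n'-n\in\Phi$, then $F_t(n')-F_t(n)\in\Phi$.*

*Proof.* Adjoin a coordinate $0$ that stores $-N$, and treat it as an independent variable. Each selected expert increments its own coordinate and decrements coordinate $0$. This extends $F_t$ to $\mathbb Z^{E+1}$. We claim that adding a unit vector to the input adds a unit vector to the output.

Raising an expert's coordinate lowers the value of that item. Raising coordinate $0$ changes the multiset of null values, if there are any, by replacing $\gamma(N+w-1)$ with $\gamma(N-1)$. Up to relabeling nulls, this also lowers one item. In both cases, either the selection is unchanged or the lowered item is replaced by one other item. The added unit then stays where it was or moves to the coordinate of the entering item, which is coordinate $0$ for a null. This proves the claim.

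If $n'-n\in\Phi$, the extended inputs become equal after adding one unit vector to each. By the claim, so do the extended outputs. ∎

**Proof of Theorem 1.**

*Cooling.* Put $r_\sigma=\sigma/(200E)$. We maintain $\max_t\|g_t-m_t^\sigma\|\le r_\sigma$. This holds initially because $\|m_t^\sigma\|\le H\sigma_*$.

By Lemma 7(c), a Newton step reduces the error to $0.24r_\sigma$. We allow a further $0.01r_\sigma$ of numerical error. By Lemma 7(a), lowering the temperature moves the target by at most $3E\Lambda\alpha\sigma=0.3r_\sigma$. The total is below $(1-\alpha)r_\sigma$, so the invariant persists.

Cooling takes $O(\alpha^{-1}\log(EH))=O(E^2\log^2(EH))$ scans. By Lemma 7(b), the rounded guesses satisfy $\hat n_0=0$ and

$$\|\hat n_t-n_t\|_1\le D:=\lceil6E^2\sigma_*\Lambda\rceil.$$

*Repair.* Let $|d|_\Phi\le\|d\|_1$ be the least number of elements of $\Phi$ that sum to $d$. A shortest representation pairs the positive units of $d$ with its negative units. By Lemma 8, no $F_t$ increases this distance.

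At level $j$, each dyadic block $(s,s+2^j]$ stores the exact trajectory of the maps $F_t$ started from $\hat n_s$. Consider two sibling blocks that meet at time $s'$. The final state of the left block is within distance $D$ of $n_{s'}$. It therefore differs from $\hat n_{s'}$ by a sum of at most $2D$ elements of $\Phi$. One scan sends this state to the right block, which adds those elements to its initial state one at a time.

To propagate one element, each leaf $t$ with stored incoming state $v$ forms the map

$$\phi\mapsto F_t(v+\phi)-F_t(v).$$

By Lemma 8 this maps $\Phi$ to $\Phi$, so it has a table of $O(E^2\log E)$ bits. One scan composes the tables and gives each leaf its exact correction.

All merges at one level run together, so repair takes at most $(2D+1)\log_2H$ scans. The final block starts from $\hat n_0=0$ and is therefore the true trajectory.

*Precision and cost.* The proof of (8) with $\rho=0$ shows that the linear parts of (6) are nonexpansive in the norm $\max_A|d(A)|$. The constant parts are polynomially bounded. Hence a sufficiently small error $\zeta$ in each leaf entry and each composition changes the result by at most $\zeta\,\mathrm{poly}(E,H)$.

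Each leaf finds $\nu$ by bisection, and $q_aq_b/Q$ is Lipschitz in $q$. Fixed-point numbers of $O(\log(EH))$ bits therefore give the required accuracy. Every message has $O(E^2\log(EH))$ bits, and every node does $\mathrm{poly}(E,\log H)$ work per scan. ∎

**Proof of Proposition 4.** Let $h_t=x_t-(k/E)\mathbf 1$ and $d_t=\sum_{s\le t}h_s$.

*Violations.* Apply (9) with $p_a=k/E$ for experts and $p_a=(k_{\max}-k)/w$ for nulls. Its left side is $h_t$. Write $d=d_{t-1}$. By (3), the item values are, up to a common shift, $\tilde z_a-d_a$ with $0\le\tilde z_a\le\rho_0:=1/\eta+\gamma w$. Thus $d_a-d_b\le\rho_0$ whenever $a$ is selected and $b$ is not.

Set $u_{ab}=\rho=\rho_0+\sigma_*$ and $\omega_{ab}=f_{ab}/(d_b-d_a+\rho)$. These weights sum to at most $1/G$. Lemma 5 gives $\|d_H\|\le2E\rho=O(E\sqrt H)$. The expert coordinates bound the balance error. If $w>0$ the null coordinate bounds the budget error, and if $w=0$ that error is zero.

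*Shortfall.* Let $M=I+\gamma\mathbf 1\mathbf 1^\top$. The total price vector at token $t$ is $\pi_t=\eta Md_{t-1}$. Define

$$\psi(\pi)=\mathbb E\max_x\big[c^\top x-\pi^\top(x-(k/E)\mathbf 1)\big],$$

where $x$ obeys the guardrails. Weak duality gives $\psi(\pi)\ge\mathbb E\,\mathrm{OPT}_H/H$ for every $\pi$.

Rule (4) maximizes $s_t^\top x-\gamma\eta\binom{\mathbf 1^\top x-k_{\min}}2$, and $c_t$ is independent of $\pi_t$. Hence

$$\mathbb E[c_t^\top x_t]\ge\frac{\mathbb E\,\mathrm{OPT}_H}H+\mathbb E[\pi_t^\top h_t]-\gamma\eta\binom w2.$$

Finally, $\sum_t\pi_t^\top h_t=\frac\eta2\big(d_H^\top Md_H-\sum_th_t^\top Mh_t\big)\ge-O(\eta H)$. Summing over $t$ completes the proof. ∎

## C LOWER BOUNDS

### C.1 Storing bits in prices

We maintain a *baseline* $\bar n\in\mathbb Z^E$ whose increments depend on the program but not on the values being computed. Expert $e$ *holds* the bit $\beta_e=n_e-\bar n_e\in\{0,1\}$. It is *blank* if this bit is known to be zero. Put $Y=\sum_e\beta_e$.

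We specify a token by offsets $o_e$, setting $z_{t,e}=\bar n_e+\gamma\mathbf 1^\top\bar n+o_e$ with the baseline from the start of its round. By (3), its adjusted scores are proportional to

$$o_e-\beta_e-\gamma Y.$$

Let $V=2+\gamma E$. An expert is *on* if its offset is $2V$. Experts that we do not mention have offset $-V$. A *forced token* turns on a set whose size obeys the guardrails, and it selects exactly that set. Selections of experts that are on are added to the baseline. We reserve $k_{\max}-1$ blank experts as *fillers*, and complete unfinished rounds with forced tokens.

A *duel* $(a,f)$ turns on all the fillers and sets $o_a=V+\frac12$ and $o_f=V$. Then $k_{\max}+1$ experts have positive scores. The token selects the fillers, together with $a$ if $\beta_a\le\beta_f$ and with $f$ otherwise.

The operation $\mathrm{Cmp}(a,f)$ is a round containing one duel, after which we raise $\bar n_a$ by one. Checking the four cases gives

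$$(\beta_a,\beta_f)\mapsto(\beta_a\wedge\beta_f,\ \beta_a\vee\beta_f).$$

This works in every configuration. If $f$ is blank, it *moves* the bit from $a$ to $f$.

**Lemma 9 (Fan-Out).** *Consider an overshooting configuration. Suppose that $g$ holds $\beta$, that $a$ and $f$ are blank, and that $Y$ has a known value $Y_0$. Then at most three rounds leave $g$ holding $1-\beta$ and both $a$ and $f$ holding $\beta$, with all other bits unchanged.*

*Proof.* If $K\ge2$, put the duels $(g,a)$ and $(g,f)$ in one round. When $\beta=0$, both select $g$. When $\beta=1$, they select $a$ and $f$. Raising $\bar n_g$ by one gives the result.

Otherwise $K=1$, $\gamma>0$ and $w\ge2$. Use three tokens, each with $k_{\min}$ fillers on.

1. Set $o_g=\gamma Y_0+\frac12$. Then $g$ is selected exactly when $\beta=0$. Raise $\bar n_g$ by one. Now $g$ is blank and $Y=Y_0-\beta$.
2. Set $o_a=o_f=\gamma(Y_0-\frac12)$. Both have score $\gamma(\beta-\frac12)$. Since $w\ge2$, both are selected if $\beta=1$, and neither is selected otherwise. Now $Y=Y_0+\beta$.
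3. Set $o_g=\gamma(Y_0+\frac12)$. Then $g$ is selected exactly when $\beta=0$. ∎

**Lemma 10 (Padding).** *Consider sequences of at most a fixed number of these rounds that leave $Y$ unchanged. There is a constant $q$ such that each of them extends, by forced tokens, to a block of $\ell=qE/k$ tokens that raises the baseline by $q\mathbf 1$.*

*Proof.* Suppose that the sequence has $j=O(1)$ tokens and raises the baseline by $\Delta\ge0$. Since $Y$ is unchanged, $\|\Delta\|_1$ is the number of selections made, which is $O(1)$. Take $q$ to be a large multiple of $K$ times the numerator of $k$, so that $\ell$ is a multiple of $K$.

List $q-\Delta_e$ consecutive copies of each expert $e$, and deal the list cyclically to $\ell-j$ tokens. Since $E\ge k_{\max}+1$, we have $q\le\ell-j$ for large $q$. So no token receives an expert twice. Each token receives the floor or the ceiling of

$$\frac{\ell k-\|\Delta\|_1}{\ell-j}$$

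experts. This ratio equals $k$ if $w=0$. If $w>0$, it lies between the guardrails for large $q$. ∎

The increase $q\mathbf 1$ exactly cancels the drift term in (3). The raw scores of a block therefore do not depend on its position or on the earlier blocks. Within a block, $\bar n_e-t'k/E=O(1)$ and all offsets are $O(E)$. This gives the bounds on scores and prices in Theorem 2. Padding the empty sequence gives an *idle block*.

### C.2 Running programs

**Lemma 11 (Simulation).** *Consider an overshooting configuration with $E\ge2r+k_{\max}+3$. The router can store Boolean variables $v_1,\dots,v_r$, initially zero. It can execute any instruction $v_i\leftarrow\neg(v_j\wedge v_l)$, or reveal a variable through one selection, in a block of $\ell=O(E)$ tokens. The scores of the block depend only on the instruction and the public parameters.*

*Proof.* Store $v_i$ in two experts $(a_i,\bar a_i)$ holding $(v_i,1-v_i)$. Initially the baseline is $-1$ on each $\bar a_i$ and zero elsewhere. Reserve two blank pairs $(f,g)$ and $(f',g')$.

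To copy $v_j$ into $(f,g)$, move the bit from $a_j$ to $g$, and apply Lemma 9 with the blank experts $a_j$ and $f$. The lemma applies because $Y$ equals the number of pairs in use. Copy $v_l$ into $(f',g')$ in the same way.

After $\mathrm{Cmp}(f,f')$ and $\mathrm{Cmp}(g',g)$, the pair $(f,g)$ encodes $v_j\wedge v_l$, and $(f',g')$ encodes $v_j\vee v_l$.

An encoded pair can be erased, since comparing its two experts leaves $(0,1)$ and raising the second baseline makes both blank. Erase $(f',g')$ and $(a_i,\bar a_i)$. Then move $g$ to $a_i$ and $f$ to $\bar a_i$. This executes the instruction.

To reveal $v_i$, move the bit from $a_i$ to $f$ and back. The first duel selects $f$ exactly when $v_i=1$. Both procedures take $O(1)$ rounds and restore $Y$, so Lemma 10 applies. ∎

**Proof of Theorem 2(b) and (c).** The problem is in P by direct simulation. Evaluating a NAND circuit is P-complete under logspace reductions (Ladner, 1975). Lemma 11 reduces this to routing, using $O(1)$ variables and instructions for each gate or input. This proves (b).

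The $J$-fold iterate of a circuit of size $s$ needs $O(s)$ variables and $O(Js)$ instructions. Thus $E=O(s)$ and $H=O(Js^2)$, which proves (c). ∎

**Proof of Theorem 2(a).** Let $M=2^m$ be the largest power of two not exceeding $c\sqrt{HB}/\log H$, for a small constant $c$. Put $R=\lfloor M/(2B)\rfloor$. We show that $R$ scans do not suffice. At least one scan is always needed, so assume $R\ge1$. Then $m=O(\log H)$.

*The instances.* For any $\varphi:\{0,1\}^m\to\{0,1\}^m$, the update $u\leftarrow\varphi(u)$ takes $O(m)$ variables and $O(mM)$ instructions. For each possible argument, test whether it equals $u$, and OR the result into the appropriate output bits. Then copy the output to $u$ and clear it. By Lemma 11, with $E=O(\log H)$ experts, this program fits inside a subtree of $O(M\log^2H)$ leaves.

Since $R+2\le3M/(2B)$, the tree contains $R+2$ disjoint subtrees of this size when $c$ is small. Place programs for $\varphi_1,\dots,\varphi_{R+1}$ inside the first $R+1$ of them. Let $u_0=0$ and $u_i=\varphi_i(u_{i-1})$. In subtree $R+2$, reveal the first bit of $u_{R+1}$. All other blocks are idle.

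Call the upward messages from the roots of the first $R+1$ subtrees the *transcript*. In each scan, the message of subtree $i$ depends only on $\varphi_i$ and the transcript of earlier scans. The output of the revealing leaf depends only on the transcript.

*The adversary.* Call $u$ *poor* for a family $\mathcal F$ of functions if $|\{\varphi(u):\varphi\in\mathcal F\}|\le M/2$. A family of size at least $2^{-j}M^M$ has at most $j$ poor points. After $r$ scans we maintain the following conditions.

- The functions $\varphi_1,\dots,\varphi_r$ are fixed.
- Each later $\varphi_i$ ranges over a family $\mathcal F_i$ of size at least $2^{-rB}M^M$.
- All combinations of these functions give the same transcript so far.
- The point $u_r$ is not poor for $\mathcal F_{r+1}$.

These hold for $r=0$ with the full families. Suppose that they hold for some $r<R$. For each $i\ge r+2$, restrict $\mathcal F_i$ to the functions that send its most common next message. The new $\mathcal F_{r+2}$ has at most $(r+1)B\le M/2$ poor points. More than $M/2$ values of $\varphi_{r+1}(u_r)$ are available, so we can fix $\varphi_{r+1}\in\mathcal F_{r+1}$ with $u_{r+1}$ not poor for $\mathcal F_{r+2}$. This restores the conditions.

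After $R$ scans, one transcript is consistent with more than $M/2$ values of $u_{R+1}$. These cannot all have the same first bit, so the algorithm errs on some instance. Hence at least $R+1=\Omega(\sqrt{H/B}/\log H)$ scans are needed. ∎

**Proof of Proposition 3.** For a comparator circuit, use one expert per wire, and set its initial baseline to minus its input bit. Each gate is one Cmp operation. Moving the output to a blank expert reveals it. This proves CC-hardness.

Barrington (1989) shows that it is $\mathrm{NC}^1$-hard, under constant-depth reductions, to decide whether a word over $S_5$ multiplies to the identity or to a fixed 5-cycle. Use five experts holding a single 1, one blank expert, and the fillers, so that $E=k_{\max}+5$. Three moves through the blank expert perform a transposition. By Lemma 10, each element of $S_5$ is therefore implemented by a fixed block of scores. Substituting these blocks into the word, and revealing whether the 1 has returned to its starting position, completes the reduction. ∎
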